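\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nv}{\mathcal{N}_v}
\newcommand{\Gh}{\hat{\Gamma}}

\begin{document}
\title{Optimal Sample Complexity for Learning the Influence Graph of a Markov Process with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bagewadi and Chatterjee introduced a Markov process with memory $d$ in which the nodes of a directed graph emit binary observations and influence one another linearly. They recover the graph from a number of samples that is logarithmic in the number $n$ of nodes but exponential in the memory and the in-degree, under a spectral condition and a non-degeneracy assumption. We remove both hypotheses and, for every fixed $d$, determine the minimax sample complexity up to a constant factor. Suppose that in-degrees are at most $\Delta$, edges have strength at least $\theta$, a node emits at most $m$ bits per step, and conditional means stay $\eta$ away from $0$ and $1$. The sample complexity is then of order $m\log n/(\eta\theta^2)$ for $d=1$ and $\Delta m\log n/(\eta\theta^2)$ for $d\ge2$. Our algorithm runs in polynomial time on one trajectory with an arbitrary start. For growing $d\le n$, the upper and lower bounds differ by a factor $O(d)$, and by an absolute constant when $\theta$ is small enough.
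\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} many networked systems, the activity of the nodes can be recorded but the links between them cannot. It is then important to know how long the system must be watched before the links can be inferred. We study this question for the model of Bagewadi and Chatterjee \cite{BC}.

In that model, each node has a hidden parameter in $[0,1]$ and emits a random number of bits with that bias at every step. The parameter is a weighted average of a private term and of the bits emitted by the node and its in-neighbors during the last $d$ steps. The learner sees only the bits. Two of the applications proposed in \cite{BC} show why more than the dependence on the network size matters.

{\bf Social networks:} Agents may give most of their weight to others, and one agent may have very many followers. A guarantee should allow strong coupling and unbounded out-degrees.

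{\bf Nervous systems:} A center may respond to many inputs at many delays. A bound that is exponential in these two numbers soon exceeds the length of any recording.

\subsection{Main Contribution}
Theorem~1 of \cite{BC} requires a non-degeneracy assumption on conditional distributions and the spectral condition $2(\bar\mu+L)\rho(\tilde A)^{1/d}<1$. Here $\bar\mu$ and $L$ bound the emission rates and their Lipschitz constants, and $\rho(\tilde A)$ is the largest spectral radius of the weight matrices. Its sample bound contains the factor $\epsilon^{-4}|\chi|^{4dP}$, where $\epsilon$ is an entropy gap, $\chi$ is the observation alphabet, and $P$, the size of the largest conditioning set, is at least the in-degree.

We need neither hypothesis, nor stationarity. Let $K=1$ if $d=1$ and $K=\Delta+1$ if $d\ge2$. We recover the graph with probability $1-\gamma$ from
\[
O\left(\frac{\kappa\, mK}{\eta\theta^2}\log\frac{nd}{\gamma}\right)\ \text{samples},\qquad \kappa=1+\min\{d,\ d^3K\theta^2\}
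\]
(Theorem~\ref{thm:main}). We also show that every estimator needs $\Omega\big(\frac{mK}{\eta\theta^2}\log\frac n\gamma\big)$ samples (Theorem~\ref{thm:lower}). Thus the in-degree costs nothing with one lag, and costs a linear factor as soon as there are two. For long memory, Theorem~\ref{thm:long} gives a second bound in which $d$ appears only additively and inside the logarithm.

The main structural tool is a conservation inequality for the impulse response of the network. It limits the number of false neighbors that survive a screening step, and it shows that the survivors are far from collinear, whatever the mixing time and the out-degrees.

\subsection{Organization}
Sec.~\ref{sec:lit} reviews earlier work and Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:struct} develops its linear structure. The algorithm and the theorems are in Sec.~\ref{sec:alg}, and their proofs are in Sec.~\ref{sec:proofs}. Sec.~\ref{sec:concl} states what remains open.

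\section{Related Literature}\label{sec:lit}
We know of no earlier improvement of the bound of \cite{BC}, and of no lower bound for the general model. We mention applications first and then the analytical work closest to ours.

\subsection{Data Driven Applications}
Ravazzi et al.\ \cite{Ravazzi} infer social influence from partial observations of linear opinion dynamics. Quinn et al.\ \cite{Quinn} infer links between neurons from spike trains by directed information. Further applications are surveyed in \cite{BC}.

\subsection{Analytical Guarantees}
The entropy method of \cite{BC} builds on \cite{CRVS,Ray}. Senthil and Chatterjee \cite{SC} extend it to processes that reset to a past state. They retain both hypotheses and the exponential factor. For Bernoulli autoregressive (BAR) processes, which have $d=m=1$ and allow negative influence, Katselis, Beck and Srikant \cite{KBS} use $O(\log^2n)$ samples with a degree-dependent constant, and prove a lower bound of order $\log n$. Our argument closes that gap as well.

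High-dimensional autoregressions have been estimated with Gaussian \cite{HLL}, generalized linear \cite{Hall,Pandit} and linear binary \cite{Dai} transitions. Linkerh\"agner et al.\ \cite{Hawkes} show that time of order $\log n$ is necessary and sufficient for stationary Hawkes networks with fixed degree and weak coupling, and leave open the optimal dependence on the other parameters. Mixing-free guarantees are known for Gaussian Glauber dynamics \cite{Shen,TD}. For Gaussian directed acyclic models, the bounds of Daskalakis, Kandiros and Yao \cite{DKY} grow with the squared weights leaving a node. Our lower bound uses a related effect: the children of a node can stand in for it.

Several of our tools are borrowed. Isolating one coefficient by correlating with a residual is the debiasing idea of Zhang and Zhang \cite{ZZ}. Constructing the weights online, so that the noise remains a martingale, is due to Deshpande et al.\ \cite{DMST,DJM}. We form residuals with the exponentiated gradient rule of Kivinen and Warmuth \cite{KW}, and Lemma~\ref{lem:bal} is its standard potential argument, read in the spirit of defensive forecasting \cite{VTS}. Klivans and Meka \cite{KM} used multiplicative weights to learn graphical models. Estimating each impulse response directly follows Jord\`a \cite{Jorda}, and screening followed by cleaning appears in \cite{WR,KBS,Hawkes}.

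\section{Model}\label{sec:model}
Let $G=(V,E)$ be a directed graph on $n$ nodes, and let $\Nv=\{u\ne v:(u,v)\in E\}$. At time $t$, node $v$ has a hidden parameter $X_v(t)$ and draws
\[
M_v(t)\sim1+\min\{\mathrm{Poisson}(\mu_v(X_v(t))),\bar M\},\qquad N_v(t)\sim\mathrm{Binomial}(M_v(t),X_v(t)),
\]
where $\mu_v\ge0$ is $L$-Lipschitz. Put $Y_v(t)=N_v(t)/M_v(t)$ and $m=\bar M+1$. The vectors $Y(0),\dots,Y(d-1)\in[0,1]^V$ are arbitrary. For $t\ge d$,
\begin{equation}\label{eq:model}
X_v(t)=(1-\alpha_v)\big((1-\beta)Z_v(t)+\beta l_v\big)+\sum_{r=1}^d\sum_uA_{vu}(r)Y_u(t-r).
\end{equation}
Here $\alpha_v,\beta\in(0,1)$, $l_v\in[0,1]$, and $Z_v(t)\in[0,1]$ has mean $\bar z_v\in(0,1)$. The fluctuations and draws use independent randomness for each pair $(v,t)$. The weights $A_{vu}(r)$ are nonnegative, vanish unless $u\in\Nv\cup\{v\}$, and satisfy $\sum_{r,u}A_{vu}(r)=\alpha_v$. In the notation of \cite{BC}, $A_{vu}(r)=\alpha_va_{uv}^{(r-1)}$. (The displayed recursion there omits the lag from the time index; we follow the accompanying text.)

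Let $b_v=(1-\alpha_v)((1-\beta)\bar z_v+\beta l_v)$. We describe an instance by an integer $\Delta\ge1$ and numbers $\theta,\eta\in(0,1)$ such that, for all $v$ and all $u\in\Nv$,
\begin{equation}\label{eq:class}
|\Nv|\le\Delta,\qquad\max_rA_{vu}(r)\ge\theta,\qquad\min\{b_v,\,1-\alpha_v-b_v\}\ge\eta.
\end{equation}
Such numbers exist whenever every edge has some nonzero weight, which is necessary for identifiability. Self-weights, and the weights of an edge at its other lags, may be arbitrarily small or zero.

\medskip
\noindent\textbf{The learning problem:} From the counts $N_v(t),M_v(t)$ at times $0,\dots,T-1$, output all the sets $\Nv$, with total error probability at most $\gamma$.

\section{Useful Mathematical Structures}\label{sec:struct}
Let $\F_t$ be the history through time $t$, and put $\sigma^2=\eta/(2m)$. Define the innovations $\xi(t)=Y(t)-b-\sum_{r=1}^dA(r)Y(t-r)$. Define the impulse response by $\Gamma(0)=I$ and
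\begin{equation}\label{eq:Gamma}
\Gamma(k)=\sum_{r=1}^kA(r)\Gamma(k-r)=\sum_{r=1}^k\Gamma(k-r)A(r),\qquad1\le k\le d.
\end{equation}
The two recursions agree, since both give the sum of $A(r_1)\cdots A(r_j)$ over all compositions $r_1+\dots+r_j=k$.

\begin{lemma}\label{lem:lin}
(a) For $t\ge d$, $\E[\xi(t)|\F_{t-1}]=0$ and $\E[\xi(t)\xi(t)^\top|\F_{t-1}]\succeq\sigma^2I$.

(b) For $t\ge d-1$ and $0\le k\le d$,
\[
Y(t+k)-\E[Y(t+k)|\F_t]=\sum_{j=1}^k\Gamma(k-j)\xi(t+j).
\]
Moreover, $\E[Y_v(t+k)|\F_t]$ is a linear combination of the constant $1$ and the $Y_u(t-r)$, $0\le r<d$. Its coefficients are deterministic, nonnegative and have sum at most $1$. The coefficient of $Y_u(t)$ is $\Gamma_{vu}(k)$.
\end{lemma}
\begin{proof}
Condition on $\F_{t-1}$ and drop the indices $v,t$. Given $(X,M)$, the variable $Y$ has mean $X$ and variance $X(1-X)/M$. So $\E Y=\E X=:p\in[\eta,1-\eta]$, and
\[
\mathrm{Var}\,Y\ge\mathrm{Var}\,X+\E[X(1-X)]/m\ge p(1-p)/m\ge\sigma^2.
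\]
Different nodes are conditionally independent, which gives (a). Part (b) follows by induction on $k$ from $Y(t+k)=b+\sum_rA(r)Y(t+k-r)+\xi(t+k)$ and $b_v+\alpha_v\le1$.
\end{proof}

For a sequence $w=(w(1),\dots,w(d))$ of row vectors indexed by $V$, write $\bar w_u=\max_k|w_u(k)|$. The next lemma is the conservation inequality.

\begin{lemma}\label{lem:cons}
For any such $w$, put $g(k)=\sum_{r=1}^kw(r)\Gamma(k-r)$ and $q=g-w$. Then
\[
q(k)=\sum_{j=1}^{k-1}g(k-j)A(j)\qquad\text{and}\qquad\sum_u\bar q_u\le\sum_u\bar g_u.
\]
\end{lemma}
\begin{proof}
Insert the second recursion of \eqref{eq:Gamma} in $q(k)=\sum_{r<k}w(r)\Gamma(k-r)$ and exchange the sums. This gives the identity. Hence $\bar q_u\le\sum_f\bar g_f\sum_jA_{fu}(j)$. Now sum over $u$ and use $\alpha_f\le1$.
\end{proof}

The following consequence replaces the non-degeneracy assumption of \cite{BC}.

\begin{lemma}\label{lem:nondeg}
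Let $t\ge2d$ and $\emptyset\ne U\subseteq V$. Let the scalar $c$ and the sequence $w$ be bounded and $\F_{t-d-1}$-measurable, with $\bar w_u=0$ for $u\notin U$. Then
\[
\E\Big[\Big(c+\sum_{r=1}^dw(r)Y(t-r)\Big)^2\,\Big|\,\F_{t-d-1}\Big]\ge\frac{\sigma^2}{4|U|}\Big(\sum_u\bar w_u\Big)^2.
\]
\end{lemma}
\begin{proof}
Define $g$ and $q$ as in Lemma~\ref{lem:cons}. By Lemma~\ref{lem:lin}(b), the variable being squared differs from its conditional mean by $\sum_{k=1}^dg(k)\xi(t-k)$. By Lemma~\ref{lem:lin}(a), its conditional variance is at least
\[
\sigma^2\sum_k\|g(k)\|_2^2\ge\sigma^2\sum_{u\in U}\bar g_u^2\ge\frac{\sigma^2}{|U|}\Big(\sum_{u\in U}\bar g_u\Big)^2.
\]
Outside $U$ we have $q=g$. Cancelling these terms in Lemma~\ref{lem:cons} gives $\sum_{u\in U}\bar q_u\le\sum_{u\in U}\bar g_u$. Since $w=g-q$, we get $\sum_u\bar w_u\le2\sum_{u\in U}\bar g_u$.
\end{proof}

\section{Algorithm}\label{sec:alg}
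The algorithm is built from one routine, \textsc{Balance}. Its inputs are a radius $\tau>0$, a set of times divided into ordered batches of size $h$, and data $x_t\in\mathbb R$ and $\psi_t\in[0,1]^N$. It starts from $S=0\in\mathbb R^N$. For each batch in turn, it sets
\[
w_i=\tau\,\frac{\sinh(S_i/(h\tau))}{\sum_j\cosh(S_j/(h\tau))},
\]
outputs the residual $z_t=x_t-w\cdot\psi_t$ for each $t$ in the batch, and then adds the batch sum $\sum z_t\psi_t$ to $S$. Note that $\|w\|_1\le\tau$ and that $w$ depends only on earlier batches.

\begin{lemma}\label{lem:bal}
For any input, with $S=\sum_tz_t\psi_t$ and $Q=\sum_tz_t^2$,
\[
\sum_tz_tx_t\ge\tau\|S\|_\infty+Q/2-h\tau^2\log(2N).
\]
\end{lemma}
So once $Q$ is large, the residuals correlate more with $x$ than with any combination of the features of $\ell_1$ norm at most $\tau$. We take $x_t$ to be a small multiple of one observed variable, which isolates that variable from the others.

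The algorithm has parameters $T_0,\lambda_0,\lambda,R$. If a denominator below vanishes, its output is arbitrary.

\medskip
\noindent\textbf{Step 1 (impulse response).} For each $u$, run \textsc{Balance} on the times $d,\dots,d+T_0-1$ with $h=\tau=1$ and $x_t=\lambda_0Y_u(t)$. The vector $\psi_t$ lists the constant $1$ and all $Y_f(t-r)$ with $0\le r<d$ and $(f,r)\ne(u,0)$. Set $\Gh(0)=I$ and
\[
\Gh_{vu}(k)=\frac{\sum_tz_tY_v(t+k)}{\sum_tz_tY_u(t)},\qquad v\in V,\quad1\le k\le d.
\]

\noindent\textbf{Step 2 (screening).} For each $v$, compute the row vectors
\begin{equation}\label{eq:soft}
\hat a(k)=\Big[\Gh_{v\cdot}(k)-\sum_{r=1}^{k-1}\hat a(r)\Gh(k-r)-4\lambda\Big]_+,\qquad k=1,\dots,d,
\end{equation}
where the subtraction of $4\lambda$ and the positive part act entrywise. Let $U_v=\{v\}\cup\{u:\max_k\hat a_u(k)\ge\theta/2\}$. If $d=1$, output the sets $U_v\setminus\{v\}$ and stop.

\medskip
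\noindent\textbf{Step 3 (cleaning).} Let $B=\lceil T_0/d\rceil$ and $s_i=T_0+2d-1+2di$. For $0\le i<B$, batch $i$ is $\{s_i+d+1,\dots,s_i+2d\}$. For each $v$, let $\hat b$ be the average of $Y_v(t)-\sum_{f\in U_v}\sum_k\hat a_f(k)Y_f(t-k)$ over the times of Step~1.

For each $u\in U_v\setminus\{v\}$ and $1\le r\le d$, run \textsc{Balance} on these batches with $h=d$, $\tau=4R$ and $x_t=(\theta/3)Y_u(t-r)$. Now $\psi_t$ lists $1$ and all $Y_f(t-k)$ with $f\in U_v$, $1\le k\le d$ and $(f,k)\ne(u,r)$. Let $\hat c$ list the corresponding estimates $\hat b$ and $\hat a_f(k)$, and set
\[
\hat A_{vu}(r)=\frac{\sum_tz_t\,(Y_v(t)-\hat c\cdot\psi_t)}{\sum_tz_tY_u(t-r)}.
\]
Output the sets $\{u\in U_v\setminus\{v\}:\max_r\hat A_{vu}(r)\ge\theta/2\}$.

\medskip
From now on, $\ell=\log(10n^2d/\gamma)$ and $C=1.6\times10^5$. We have not optimized constants. Recall that $K=1$ for $d=1$ and $K=\Delta+1$ for $d\ge2$.

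\begin{theorem}\label{thm:main}
Take $T_0=\lfloor T/7\rfloor$, $\lambda_0=\lambda=\theta/(28\sqrt K)$ and $R=\min\{1,d\theta\sqrt K\}$, and let $\kappa=1+dR^2$. For every instance satisfying \eqref{eq:class} and every initial condition, the algorithm recovers $G$ with probability at least $1-\gamma$ if
\[
T\ge C\,\frac{\kappa\,mK}{\eta\theta^2}\,\ell.
\]
On the same event, it uses $O(nd(n+dK^2)T)$ arithmetic operations and evaluations of the exponential.
\end{theorem}

\begin{theorem}\label{thm:long}
Let $\max_v\alpha_v\le\alpha<1$; the choice $\alpha=1-2\eta$ is always allowed. Run Steps 1 and 2 with $T_0=T-2d$, $\lambda=\theta/(30(\Delta+1))$ and $\lambda_0=(1-\alpha)\lambda$. For every instance satisfying \eqref{eq:class} and every initial condition, $U_v\setminus\{v\}=\Nv$ for all $v$ with probability at least $1-\gamma$ if
\[
T\ge2d+C\,\frac{m(\Delta+1)^2}{(1-\alpha)^2\eta\theta^2}\,\ell.
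\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d,m,\Delta\ge1$, $n\ge2\Delta+4$, $\theta\le1/(6\Delta)$ and $\eta,\gamma\le1/4$. Any estimator that recovers $G$ with probability at least $1-\gamma$ on every stationary instance satisfying \eqref{eq:class} requires
\[
T\ge\frac{mK}{512\,\eta\theta^2}\log\frac n\gamma.
\]
\end{theorem}

The restriction on $\theta$ is mild, because a node with $\Delta$ neighbors forces $\theta<1/\Delta$. Theorems~\ref{thm:main} and~\ref{thm:lower} match for each fixed $d$. They match up to an absolute constant when $d\le n$ and $d^3K\theta^2\le1$. For fixed $\Delta$ and $\eta$ and any $d\le n$, Theorems~\ref{thm:long} and~\ref{thm:lower} match apart from the additive $2d$.

The bounds can also be expressed in the parameters of \cite{BC}. Assumption~1 there requires that revealing the history of a neighbor $u$ can move the conditional law of $Y_v(t)$ by more than $\sqrt{\epsilon'}$ in $\ell_1$. Fix the histories of $v$ and its other neighbors. Changing that of $u$ moves $X_v(t)$ by at most $x=d\max_rA_{vu}(r)$. Coupling the Poisson draw and the at most $m$ bits shows that the law of $Y_v(t)$ moves by at most $2(L+m)x$ in $\ell_1$. So the assumption implies that one may take $\theta=\sqrt{\epsilon'}/(2d(L+m))$. Theorem~\ref{thm:main} is then linear in $1/\epsilon'$, and polynomial in $d$, $\Delta$, $m$, $L$ and $1/\eta$.

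\section{Proofs}\label{sec:proofs}
We state one lemma for each step of the algorithm and deduce the upper bounds. We then prove the lower bound. The lemmas, including Lemma~\ref{lem:bal}, are proved in Sec.~\ref{sec:detail}. Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, and set
\[
e(k)=\Gh(k)-\sum_{r=1}^kA(r)\Gh(k-r).
\]

\begin{lemma}\label{lem:one}
Let $0<\lambda_0\le1/28$, $0<R\le1$ and $T_0\ge14(1+dR^2)\ell/(\lambda_0^2\sigma^2)$. With probability at least $1-\gamma/2$, for all $1\le k\le d$,
\[
\|e(k)\|_{\max}\le\lambda_0,\qquad\|\Gh(k)-\Gamma(k)\|_{\max}\le\lambda_0/R.
\]
\end{lemma}

\begin{lemma}\label{lem:two}
Suppose $\|e(k)\|_{\max}\le\lambda$ and $\|\Gh(k)-\Gamma(k)\|_{\max}\le\lambda/R$ for all $k$, where $R\ge\min\{1,7\lambda d(\Delta+1)\}$. Fix $v$ and put $\delta(k)=A_{v\cdot}(k)-\hat a(k)$. Then:
\begin{itemize}
\item[(i)] $\delta_u(k)\le7\lambda$ for all $u,k$;
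\item[(ii)] $\sum_{u,k}[\delta_u(k)]_+\le R$ and $\sum_{u,k}[-\delta_u(k)]_+\le R$;
\item[(iii)] $\sum_{u\notin\Nv\cup\{v\}}[\max_k\hat a_u(k)-7\lambda]_+\le7\lambda(\Delta+1)$;
\item[(iv)] each $\hat a(k)$ has at most $1/\lambda$ nonzero entries.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:three}
Let $d\ge2$, $\theta\le R\le1$ and $T_0\ge11000(1+dR^2)K\ell/(\sigma^2\theta^2)$. Let $\mathcal E$ be the event that, for every $v$, we have $\Nv\subseteq U_v$, $|U_v|\le2K$ and property (ii). The probability that $\mathcal E$ holds and some estimate of Step~3 fails to satisfy $|\hat A_{vu}(r)-A_{vu}(r)|\le\theta/3$ is at most $\gamma/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis gives $T_0\ge11000\,\kappa K\ell/(\sigma^2\theta^2)$. As $R\ge\theta$, this implies $T_0\ge d$. The algorithm therefore reads at most $T_0+2d+2dB\le3T_0+4d\le T$ samples. Since $14\cdot28^2\le11000$, Lemma~\ref{lem:one} applies. Assume its conclusion.

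If $d=1$, then $\Gh(1)=A(1)+e(1)$. So $A_{vu}(1)-5\lambda\le\hat a_u(1)\le A_{vu}(1)$, and the output is correct.

Let $d\ge2$. We have $7\lambda dK=d\theta\sqrt K/4$, so Lemma~\ref{lem:two} applies. Also $7\lambda\le\theta/4$. By (i), $\Nv\subseteq U_v$. Each element of $U_v\setminus(\Nv\cup\{v\})$ contributes at least $\theta/4\ge7\lambda$ to the sum in (iii), so there are at most $K$ such elements. Hence $\mathcal E$ holds. By Lemma~\ref{lem:three}, outside a further event of probability $\gamma/2$, the threshold $\theta/2$ separates the neighbors from the other candidates.

Step~1 takes $O(n^2dT)$ operations and Step~3 takes $O(nd^2K^2T)$. Step~2 takes $O(n^2)$ if $d=1$, and $O(n^2d^2/\lambda)$ by (iv) otherwise. Finally, $T\ge\kappa/\lambda^2\ge d/\lambda$, because either $R=1$ and $\kappa>d$, or $R<1$ and $d<1/\lambda$.
\end{proof}

If no degree bound is known, one can take $\lambda_0=\lambda=\theta/28$ and $R=1$. The same proof gives Theorem~\ref{thm:main} with $\kappa=1+d$, and the algorithm then needs only $d$ and $\theta$.

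\begin{proof}[Proof of Theorem~\ref{thm:long}]
Apply Lemma~\ref{lem:one} with $R=d^{-1/2}$ and keep only the bound on $e$. Subtracting \eqref{eq:Gamma} from the definition of $e$ gives
\[
\Gh(k)-\Gamma(k)=e(k)+\sum_{r=1}^kA(r)\big(\Gh(k-r)-\Gamma(k-r)\big).
\]
So $x=\max_k\|\Gh(k)-\Gamma(k)\|_{\max}$ satisfies $x\le\lambda_0+\alpha x$, that is, $x\le\lambda$. Lemma~\ref{lem:two} now applies with $R=1$. By (i), $\Nv\subseteq U_v$. By (iii), any $u\notin\Nv\cup\{v\}$ has $\max_k\hat a_u(k)\le7\lambda(\Delta+2)<\theta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Any positive $b_v,\alpha_v$ with $b_v+\alpha_v<1$ can be realized in \eqref{eq:model} by taking $Z_v(t)=l_v=b_v/(1-\alpha_v)$. We use a hub $o$, some followers $f$, and $J\ge n-\Delta-2\ge n/2$ targets. Set
\[
\mu_o=0,\quad X_o(t)=\tfrac14+\tfrac12Y_o(t-1),\qquad\mu_f=m,\quad X_f(t)=\eta+(1-2\eta)Y_o(t-1).
\]
The hub is binary, so $X_f(t)\in\{\eta,1-\eta\}$. Also $\E[1/M_f(t)]\le1/m+\E[1/(1+\mathrm{Poisson}(m))]\le2/m$. The innovations of distinct followers are therefore uncorrelated, with $\E\xi_f(t)^2\le2\eta/m$.

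Each target $v$ has $\mu_v=0$ and follows one of two rules, $X_v(t)=p(t)$ or $X_v(t)=p'(t)$.

\emph{Case $d=1$ or $\Delta=1$.} Use two followers $f,f'$, and let $p(t)=\frac14+\theta Y_f(t-1)$ and $p'(t)=\frac14+\theta Y_{f'}(t-1)$. Then $p(t)-p'(t)=\theta(\xi_f(t-1)-\xi_{f'}(t-1))$, and $K\le2$.

\emph{Case $d,\Delta\ge2$.} Use $k=\Delta-1\ge K/3$ followers, and put $c=\theta/(1-2\eta)\le2\theta$. Let $p(t)=\frac14+3\theta\sum_fY_f(t-1)$ and
\[
p'(t)=p(t)-\frac ck\sum_f\xi_f(t-1)=\frac14+c\eta+\Big(3\theta-\frac ck\Big)\sum_fY_f(t-1)+\theta Y_o(t-2).
\]
The coefficients of $p'$, including the intercept, sum to $\frac14+3k\theta-c\eta\le\frac34$.

In both cases, the two rules satisfy \eqref{eq:class}, take values in $[\frac14,\frac34]$, and have different neighborhoods. In both cases,
\[
\E(p(t)-p'(t))^2\le\frac{24\,\eta\theta^2}{mK}.
\]

Let $P_0$ be the stationary law of the data when all targets use $p$. Let $P_i$ be the stationary law when target $i$ alone uses $p'$. The two-sided trajectory of the hub and followers has the same law in all these models. Given that trajectory, the target observations are independent Bernoulli variables. For $x,y\in[\frac14,\frac34]$, the Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))\le\frac{16}3(x-y)^2$. The chain rule and data processing give
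\[
\mathrm{KL}(P_i\|P_0)\le\frac{128\,T\eta\theta^2}{mK}.
\]
Let $E_i$ be the event that the estimator outputs the graph of $P_i$. These events are disjoint and are errors under $P_0$. So some $i\ge1$ has $P_0(E_i)\le\gamma/J$, while $P_i(E_i)\ge3/4$. By data processing and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$,
\[
\mathrm{KL}(P_i\|P_0)\ge\tfrac34\log\frac n{2\gamma}-\log2\ge\tfrac14\log\frac n\gamma,
\]
where the last step uses $n/\gamma\ge24$. Comparing the two bounds proves the theorem.
\end{proof}

\subsection{Detailed Proofs}\label{sec:detail}
We use Hoeffding's lemma \cite{Hoeffding}: if $W$ takes values in an interval of length $c$, then $\log\E e^W\le\E W+c^2/8$.

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Let $\Phi(S)=h\tau^2\log\sum_i2\cosh(S_i/(h\tau))$. Then $\Phi(0)=h\tau^2\log(2N)$ and $\Phi(S)\ge\tau\|S\|_\infty$. Consider a batch that starts from $S$ and adds $y=\sum z_t\psi_t$. Apply Hoeffding's lemma to the variable that equals $\pm y_i/(h\tau)$ with probability proportional to $e^{\pm S_i/(h\tau)}$. This gives
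\[
\Phi(S+y)-\Phi(S)\le w\cdot y+\|y\|_\infty^2/(2h).
\]
With sums over the batch, $w\cdot y=\sum z_t(x_t-z_t)$, and $\|y\|_\infty^2\le h\sum z_t^2$ by Cauchy--Schwarz. So $\Phi$ increases by at most $\sum(z_tx_t-z_t^2/2)$. Sum over the batches.
\end{proof}

We next record two standard martingale bounds in the form we need.

\begin{lemma}\label{lem:mart}
Let $c>0$.

(a) Let $k\ge1$. For $t$ in a fixed finite set, let $z_t$ be bounded and $\F_t$-measurable, and let $W_t\in[0,1]$ be $\F_{t+k}$-measurable. With probability at least $1-2e^{-\ell}$,
\[
c\,\Big|\sum_tz_t(W_t-\E[W_t|\F_t])\Big|\le\frac18\sum_tz_t^2+kc^2\ell.
\]

(b) Let $W_1,\dots,W_B\in[0,c]$ be adapted to a filtration, each with conditional mean at least $a$ given the past. With probability at least $1-e^{-\ell}$, $\sum_iW_i\ge Ba/2-c\ell$.
\end{lemma}
\begin{proof}
For (a), fix a sign and put $H_t=\pm z_t(W_t-\E[W_t|\F_t])/c-z_t^2/(8c^2)$. Hoeffding's lemma gives $\E[e^{H_t}|\F_t]\le1$. By iterated conditioning, $\E\exp(\sum_{t\equiv j}H_t)\le1$ for each residue $j$ modulo $k$. By convexity, $\E\exp(\frac1k\sum_tH_t)\le1$. Apply Markov's inequality for each sign.

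For (b), use $e^{-x}\le1-x/2$ on $[0,1]$ to get $\E\exp(-\sum_iW_i/c)\le e^{-Ba/(2c)}$, and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Write $\kappa=1+dR^2$. Fix $u$, let $S$ and $Q$ be as in Lemma~\ref{lem:bal}, and put $D=\sum_tz_tY_u(t)$. Given $\F_{t-1}$, the residual $z_t$ is an affine function of $Y(t)$ with coefficient $\lambda_0$ on $Y_u(t)$. By Lemma~\ref{lem:lin}(a), $\E[z_t^2|\F_{t-1}]\ge\lambda_0^2\sigma^2$. Also $z_t^2\le(1+\lambda_0)^2\le4/3$. Lemma~\ref{lem:mart}(b) gives
\[
Q\ge7\kappa\ell-\tfrac43\ell\ge\tfrac{16}3\kappa\ell
\]
with probability at least $1-e^{-\ell}$. Here $N=nd$, so $\log(2N)\le\ell$. On this event, Lemma~\ref{lem:bal} yields
\begin{equation}\label{eq:dom}
\lambda_0D\ge\|S\|_\infty+Q/8+\kappa\ell>0.
\end{equation}

Fix $v$ and $k$, and substitute
\[
Y_v(t+k)=b_v+\sum_{r,f}A_{vf}(r)Y_f(t+k-r)+\xi_v(t+k)
\]
in the definition of $\Gh_{vu}(k)$. The terms with $r<k$, together with the term $(f,r)=(u,k)$, give the $(v,u)$ entry of $\sum_{r\le k}A(r)\Gh(k-r)$. The remaining terms other than $\xi_v(t+k)$ form a fixed combination of the entries of $\psi_t$, with $\ell_1$ norm at most $1$. Hence
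\begin{equation}\label{eq:e}
D\,|e_{vu}(k)|\le\|S\|_\infty+\Big|\sum_tz_t\xi_v(t+k)\Big|.
\end{equation}
Since $z_t$ is $\F_{t+k-1}$-measurable, the one-step case of Lemma~\ref{lem:mart}(a), with $c=1$, bounds the last term by $Q/8+\ell$. Then \eqref{eq:dom} gives $|e_{vu}(k)|\le\lambda_0$.

In the same way, Lemma~\ref{lem:lin}(b) gives
\[
RD\,|\Gh_{vu}(k)-\Gamma_{vu}(k)|\le R\|S\|_\infty+R\,\Big|\sum_tz_t\big(Y_v(t+k)-\E[Y_v(t+k)|\F_t]\big)\Big|.
\]
By Lemma~\ref{lem:mart}(a) with $c=R$, the right side is at most $\|S\|_\infty+Q/8+dR^2\ell\le\lambda_0D$. Over all $u,v,k$, the failure probability is at most $(n+4n^2d)e^{-\ell}\le\gamma/2$.
\end{proof}

This proof also covers the signed BAR model of \cite{KBS}, where $d=m=1$ and some inputs $Y_u$ are replaced by $1-Y_u$. Lemma~\ref{lem:lin}(a) still holds, with signed weights and adjusted intercepts. The combination leading to \eqref{eq:e} now has $\ell_1$ norm at most $2$. So $\Gh(1)$ is entrywise within $2\lambda_0$ of the signed weight matrix. Thresholding recovers the signed graph from $O(\ell/(\eta\theta^2))$ samples, for any degree.

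\begin{proof}[Proof of Lemma~\ref{lem:two}]
Write $a(k)=A_{v\cdot}(k)$, and define $g$ and $q$ from $w=\delta$ as in Lemma~\ref{lem:cons}. We show by induction that $0\le g(k)\le7\lambda$ entrywise.

Suppose this holds at all lags $r<k$, where $1\le k\le d+1$. By Lemma~\ref{lem:cons}, $q(r)\ge0$ for $r\le\min\{k,d\}$. So for $r<k$ we have $\delta(r)=g(r)-q(r)\le7\lambda$, and also $\delta(r)\le a(r)$. The sequence $a$ has at most $d(\Delta+1)$ nonzero entries, with sum at most $1$. Therefore
\begin{equation}\label{eq:pos}
\sum_{r<k}\sum_u[\delta_u(r)]_+\le\min\{1,7\lambda d(\Delta+1)\}\le R.
\end{equation}
The rows of $\sum_jA(j)$ sum to at most $1$, so the identity in Lemma~\ref{lem:cons} gives $\sum_{r<k}\sum_uq_u(r)\le\sum_{r<k}\sum_ug_u(r)$. That is, $\sum_{r<k}\sum_u\delta_u(r)\ge0$. With \eqref{eq:pos}, this gives
\begin{equation}\label{eq:neg}
\sum_{r<k}\sum_u[-\delta_u(r)]_+\le R.
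\end{equation}

Now let $k\le d$. By the definition of $e$, the bracket in \eqref{eq:soft} equals $y+\zeta-4\lambda$, where
\[
y=a(k)+q(k)\ge0,\qquad\zeta=e_{v\cdot}(k)+\sum_{r<k}\delta(r)\big(\Gh(k-r)-\Gamma(k-r)\big).
\]
By \eqref{eq:pos} and \eqref{eq:neg}, $\|\zeta\|_\infty\le\lambda+2R\cdot\lambda/R=3\lambda$. Thus
\begin{equation}\label{eq:g}
g_u(k)=y_u-\hat a_u(k)=\min\{y_u,\ 4\lambda-\zeta_u\}\in[0,7\lambda].
\end{equation}
This completes the induction. The case $k=d+1$ gives (i) and (ii).

Let $O=V\setminus(\Nv\cup\{v\})$. For $u\in O$ we have $y_u=q_u(k)$. So \eqref{eq:g} gives $\hat a_u(k)\le\bar q_u$ and $\bar g_u\le\min\{\bar q_u,7\lambda\}$. By Lemma~\ref{lem:cons},
\[
\sum_{u\in O}\bar q_u\le\sum_u\bar g_u\le7\lambda(\Delta+1)+\sum_{u\in O}\min\{\bar q_u,7\lambda\}.
\]
Hence $\sum_{u\in O}[\bar q_u-7\lambda]_+\le7\lambda(\Delta+1)$, which implies (iii).

Finally, $\hat a_u(k)>0$ forces $g_u(k)=4\lambda-\zeta_u\ge\lambda$. Since $\hat a\ge0$, we have $0\le g(k)\le\sum_{r\le k}a(r)\Gamma(k-r)=\Gamma_{v\cdot}(k)$. The entries of this row sum to at most $1$ by Lemma~\ref{lem:lin}(b). This gives (iv).
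\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Write $\kappa=1+dR^2$. We first control the intercepts. Apply Lemma~\ref{lem:mart}(a) over the times of Step~1, with $z_t=R$ and $c=k=1$. Outside an event of probability $2ne^{-\ell}$, every $v$ satisfies
\[
R\,\Big|\sum_t\xi_v(t)\Big|\le T_0R^2/8+\ell\le T_0R^2.
\]
On $\mathcal E$, the error $\hat b-b_v$ is the average of $\xi_v(t)+\sum_{f\in U_v}\sum_k\delta_f(k)Y_f(t-k)$. The double sum lies in $[-R,R]$ by (ii). So $|\hat b-b_v|\le2R$.

These events, and all of $\hat a$, $\hat b$ and $U_v$, are $\F_{s_0}$-measurable. Condition on $\F_{s_0}$, assume that the events hold, and fix a triple $(v,u,r)$ of Step~3. Since $\Nv\cup\{v\}\subseteq U_v$,
\[
Y_v(t)=A_{vu}(r)Y_u(t-r)+c\cdot\psi_t+\xi_v(t),
\]
where the true coefficient vector $c$ satisfies $\|c-\hat c\|_1\le4R$. Put $D=\sum_tz_tY_u(t-r)$. If $D>0$, then
\begin{equation}\label{eq:clean}
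D\,|\hat A_{vu}(r)-A_{vu}(r)|\le4R\|S\|_\infty+\Big|\sum_tz_t\xi_v(t)\Big|\le4R\|S\|_\infty+Q/8+\ell.
\end{equation}
The second inequality holds with probability at least $1-2e^{-\ell}$ by Lemma~\ref{lem:mart}(a), because $z_t$ is $\F_{t-1}$-measurable.

It remains to bound $Q$ from below. Let $t$ lie in batch $i$. The weights of this batch are $\F_{s_i}$-measurable, and $s_i\le t-d-1$. The residual $z_t$ involves only nodes of $U_v$ and has coefficient $\theta/3$ on $Y_u(t-r)$. By Lemma~\ref{lem:nondeg} and $|U_v|\le2K$,
\[
\E[z_t^2|\F_{s_i}]\ge\frac{\sigma^2\theta^2}{72K}.
\]
Also $|z_t|\le\theta/3+4R\le5R$. So the sum of $z_t^2$ over batch $i$ lies in $[0,25dR^2]$, and it is $\F_{s_{i+1}}$-measurable. Since $Bd\ge T_0$, Lemma~\ref{lem:mart}(b) gives, with probability at least $1-e^{-\ell}$,
\[
Q\ge\frac{T_0\sigma^2\theta^2}{144K}-25dR^2\ell\ge51\kappa\ell.
\]
Here $N=d|U_v|\le nd$, so Lemma~\ref{lem:bal} yields
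\[
(\theta/3)D\ge4R\|S\|_\infty+Q/2-16dR^2\ell\ge4R\|S\|_\infty+Q/8+\ell>0.
\]
With \eqref{eq:clean}, this proves $|\hat A_{vu}(r)-A_{vu}(r)|\le\theta/3$. There are at most $n^2d$ triples, so the total failure probability is at most $(2n+3n^2d)e^{-\ell}\le\gamma/2$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For each fixed memory length, we determined up to a constant factor the minimax sample complexity of learning the influence graph in the model of \cite{BC}. A polynomial-time algorithm attains it without a spectral condition, a non-degeneracy assumption or stationarity. In particular, logarithmically many samples suffice beyond the spectral condition, as the simulations in \cite{BC} suggested, although we prove this for a different algorithm. Our results are analytical, and we have not tested the algorithm numerically. We have also not settled the dependence on growing memory in every regime: it remains open whether the factor $\kappa\le d+1$ in Theorem~\ref{thm:main} can always be replaced by a constant, at the price of an additive $O(d)$.

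\end{document}
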